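# Near-Optimal Approximation for Weighted Rank-One Matrix Completion with Arbitrary Sampling and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted least-squares fit of a rank-one matrix to partially observed data, the problem behind skill estimation in the single-coin Dawid–Skene model. It is NP-hard, and known guarantees restrict either the weights or the noise. We determine how well it can be approximated with neither restriction. For nonnegative data and factors in $[\kappa,1]$, write $\ell=\log(1/\kappa)$. We give a polynomial-time algorithm with approximation ratio $O(\ell/\log\ell)$, whatever the dimension, the sampling graph and the weights. Assuming the Unique Games Conjecture, no polynomial-time algorithm has ratio $o(\ell/\log^2\ell)$. A simple exponentiated gradient method has ratio $O(\ell)$ and is therefore nearly optimal. Signed data add $O(\sqrt{\log W})$ to the ratio in dimension $W$. For unconstrained rank-one approximation of an $m\times n$ matrix with weights in $[1,\rho]$, we obtain the ratio $O(\log(mn\rho)/\log\log(mn\rho))$, compared with $\rho$ for the singular value decomposition.

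**Keywords:** weighted low-rank approximation, matrix completion, crowdsourcing, hardness of approximation

## 1. Introduction

Aggregating crowdsourced labels requires an estimate of each worker's reliability. In the single-coin version of the model of Dawid and Skene (1979), the answers of workers with skills $s_i$ and $s_j$ have correlation $s_is_j$. Ma, Olshevsky, Saligrama and Szepesvári (2019) therefore estimate skills by fitting a rank-one matrix to the observed correlations, weighting each pair of workers by the number of tasks it shares. They prove that gradient methods recover the skills on connected non-bipartite interaction graphs when the correlations are exact or the perturbation is sufficiently small.

Two difficulties arise beyond this regime. First, the perturbation need not be small. Many pairs share only a few tasks, and workers who copy each other produce errors that do not average out. Second, minimizing the objective for general data is NP-hard (Gillis and Glineur, 2011). That result concerns solutions of very high accuracy. It does not say whether an efficient method can always come within a constant factor of the best fit, or whether it must sometimes lose a polynomial factor.

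We show that the loss is essentially the logarithm of the dynamic range of the factors. With $\ell=\log(1/\kappa)$ for factors in $[\kappa,1]$, our contributions are the following.

1. Exponentiated gradient with a suitably clipped residual comes within a factor $16\ell$ of the global minimum, for all weights and all nonnegative data.
2. A semidefinite rounding step improves the ratio to $O(\ell/\log\ell)$. Signs can be handled separately and add $O(\sqrt{\log W})$ for $W$ workers.
3. Under the Unique Games Conjecture, a ratio of $c\,\ell/\log^2\ell$ is NP-hard to achieve, for an absolute constant $c>0$. The two bounds differ by a factor of order $\log\log(1/\kappa)$.
4. The lower bound $\kappa$ on the factors can be removed. If nonnegative data admit a fit with mean squared error $\varepsilon$, the best error that can be guaranteed in polynomial time is $\varepsilon\log(1/\varepsilon)/(\log\log(1/\varepsilon))^{\Theta(1)}$, under the same conjecture.

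*The results apply beyond crowdsourcing: weighted rank-one approximation of an arbitrary real matrix, with positive weights of polynomially bounded ratio, has a sublogarithmic approximation algorithm, and under the Unique Games Conjecture it has no constant-factor one.*

## 2. Related Work

*Weighted low-rank approximation:* The problem goes back to Gabriel and Zamir (1979). Gillis and Glineur (2011) prove NP-hardness at rank one, for inverse-polynomial additive accuracy, with positive weights or with missing entries. Razenshteyn et al. (2016) give approximation schemes for structured weights, such as weight matrices of low rank. They also rule out an approximation scheme for general weights under an average-case hypothesis. Later algorithms exploit structure in the weights, return a matrix of larger rank, or incur additive error proportional to the norm of the data (Ban et al., 2019; Bhaskara et al., 2021; Musco et al., 2021; Woodruff and Yasuda, 2024).

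For unstructured weights, the only earlier multiplicative guarantee we know comes from ignoring the weights. It loses the ratio of the largest weight to the smallest, and says nothing when an entry is missing. At rank three, even exact completion is NP-hard (Peeters, 1996).

*Stable rank-one completion:* The perturbation bound of Ma et al. (2019) requires small noise and depends on the signless Laplacian. Cosse and Demanet (2021) prove stability of a semidefinite relaxation with a constant that grows with the dimension. Hendrickx et al. (2020) analyze weighted least squares on logarithms for small perturbations. Chen et al. (2024) give entrywise bounds under independent noise. Our guarantees concern the fit on the observed entries, and they hold for adversarial noise of any size.

*Techniques:* We take the use of a convex potential in logarithmic variables from Ma et al. (2019), and combine it with the clipping of Huber (1964). Our rounding step uses the semidefinite relaxation of angular synchronization (Singer, 2011) and complex Gaussian projection (Goemans and Williamson, 2004).

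The hardness proof uses the theorem of Raghavendra (2008), which turns integrality gaps into hardness results. Svensson (2013) and Lee (2017) prove related results for deletion problems with bounded path lengths. Those problems have inviolable constraints, which a squared loss does not provide. Our gap instance uses a sector condition for Markov chains (see Komorowski et al., 2012) and the dilation of an operator whose numerical range lies in a triangle (Mirman, 1968). We prove the versions we need.

**Notation and conventions:** Logarithms are natural and $t_+=\max\{t,0\}$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The imaginary unit is $\mathrm i$. We treat convex programs as solved exactly; solving them numerically adds an error $2^{-b}$ in time polynomial in $b$ and the input length. Proofs not given in the main text are in the appendix.

## 3. Formal problem statement

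An instance consists of a graph $([W],E)$, weights $N_{ij}>0$ and data $C_{ij}\in[-1,1]$ for $ij\in E$. In crowdsourcing, $N_{ij}$ counts shared tasks and $C_{ij}$ is an empirical correlation. We make no assumption on how the data arise. The objective is
$$
L(x)=\|C-xx^\top\|_N^2=\sum_{ij\in E}N_{ij}(C_{ij}-x_ix_j)^2 .
$$
For $\kappa\in[0,1]$ let
$$
\mathrm{OPT}_\kappa=\min\{L(x):\ \kappa\le |x_i|\le 1\text{ for all }i\}.
$$
We write $T=\sum_{ij\in E}N_{ij}$ and, for $\kappa>0$, $\ell=\max\{3,\log(1/\kappa)\}$.

The estimator of Ma et al. (2019) is the minimizer for $\kappa=0$. Their noise analysis takes place in a positive cube, which after rescaling is $[\kappa,1]^W$. When the graph is bipartite, $L$ is the usual objective for weighted rank-one approximation of a rectangular matrix.

## 4. Approximate Weighted Least Squares

### 4.1 Separating Signs from Magnitudes

For magnitudes $y\in[\kappa,1]^W$ and signs $\sigma\in\{\pm1\}^W$, define
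$$
L_{\rm mag}(y)=\sum_{ij\in E} N_{ij}(|C_{ij}|-y_iy_j)^2,\qquad
L_{\rm sgn}(\sigma)=\sum_{ij\in E} N_{ij}C_{ij}^2\,\mathbb I\{\sigma_i\sigma_jC_{ij}<0\}.
$$

**Lemma 1.** *If $x_i=\sigma_iy_i$, then*
$$
\max\{L_{\rm mag}(y),L_{\rm sgn}(\sigma)\}\le L(x)\le 2L_{\rm mag}(y)+8L_{\rm sgn}(\sigma).
$$

*Proof.* Put $a=y_iy_j$ and $c=|C_{ij}|$. The squared residual is $(a+c)^2$ if $\sigma_i\sigma_jC_{ij}<0$, and $(a-c)^2$ otherwise. Now use $\max\{(a-c)^2,c^2\}\le(a+c)^2\le 2(a-c)^2+8c^2$. ∎

Minimizing $L_{\rm sgn}$ means violating the least weight of constraints of the form $\sigma_i\sigma_j=\pm1$. Agarwal et al. (2005) give a randomized polynomial-time $O(\sqrt{\log W})$-approximation for this problem. For the rest of this section we therefore assume $C\ge0$.

### 4.2 Exponentiated Gradient with a Clipped Residual

If $C_{ij}>0$ and $t=\log(x_ix_j/C_{ij})$, the edge $ij$ costs $N_{ij}C_{ij}^2f(t)$, where
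$$
f(t)=(e^t-1)^2 .
$$
This function is not convex, because it levels off as $t\to-\infty$. Underestimating an entry by a huge factor costs little more than underestimating it by a factor of ten. We use two convex substitutes:
$$
p(t)=\begin{cases}f(t),&t\ge0,\\ t^2,&t<0,\end{cases}
\qquad
g(t)=\begin{cases}p(t),&t\ge-1,\\ 2|t|-1,&t<-1.\end{cases}
$$
Replacing $f$ by $g$ and running projected gradient descent in the variables $\log x_i$ gives
$$
x_i\leftarrow P_{[\kappa,1]}\Big[x_i\exp\Big(-\frac1{4d}\sum_{j:\,ij\in E}N_{ij}\,\psi(x_ix_j,C_{ij})\Big)\Big].\tag{1}
$$
Here $P_{[\kappa,1]}$ is projection onto $[\kappa,1]$, $d=\max_i\sum_jN_{ij}$, and
$$
\psi(y,c)=\begin{cases}y(y-c),&y\ge c,\\ -c^2\min\{1,\log(c/y)\},&y<c.\end{cases}
$$

### 4.3 Sawtooth Rounding

A convex program may underestimate many entries moderately where the optimum underestimates a few entries drastically. Our main algorithm gathers these moderate deficits into fewer and larger ones.

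We first make the instance bipartite. Give each worker two variables $x_i',x_i''\in[\kappa,1]$, and fit both $x_i'x_j''$ and $x_j'x_i''$ to $C_{ij}$ with weight $N_{ij}$. The optimum at most doubles. Conversely, setting $x_i=\sqrt{x_i'x_i''}$ does not increase the cost, since $x_ix_j$ lies between the two products.

Use the potentials $\log x_i'$ on one side and $-\log x_i''$ on the other. They form a vector $u$ in a box $\mathcal B$, and an edge $e=(i,j)$ of the bipartite instance has fitted value $e^{u_i-u_j}$. Let $E_+$ and $E_0$ be its edges with positive and with zero data. For $e\in E_+$ put
$$
w_e=N_eC_e^2,\qquad a_e=\log C_e,\qquad t_e(u)=u_i-u_j-a_e .
$$
The objective becomes
$$
\Phi(u)=\sum_{e\in E_+}w_ef(t_e(u))+\Phi_0(u),\qquad \Phi_0(u)=\sum_{e=(i,j)\in E_0}N_e\,e^{2(u_i-u_j)} .
$$

Let $J=\lceil(\log\ell)/32\rceil$. For $\eta\in(0,1)$, define on the complex plane
$$
\Psi_\eta(\zeta)=\arg(\zeta)\cdot\min\{1,\ \operatorname{dist}(\zeta,(-\infty,0])/\eta\},
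$$
with $\arg\in(-\pi,\pi]$ and $\Psi_\eta(0)=0$. Along a circle about the origin, this is a sawtooth with a continuous drop. The algorithm has three steps.

**Step 1 (relax).** Over $m\in\mathcal B$, $q_e\in\mathbb R$ and $r_e\ge0$ with $t_e(m)=q_e-r_e$, minimize
$$
\sum_{e\in E_+}w_e\big(p(q_e)+r_e/\ell\big)+\Phi_0(m).
$$

**Step 2 (round).** By semidefinite programming, find complex unit vectors $V_i$ minimizing
$$
\sum_{e\in E_+}w_e\nu_e^2,\qquad \nu_e=\|V_i-e^{\mathrm ia_e/J}V_j\| .
$$
Draw a standard complex Gaussian vector $\xi$, and draw $\eta$ uniformly from $\{2^{-1},\dots,2^{-J}\}$. Set
$$
\zeta_i=e^{-\mathrm im_i/J}\,\xi^\top V_i,\qquad u_i=m_i+J\,\Psi_\eta(\zeta_i).
$$

**Step 3 (return to the box).** Let $g_e=g$ if $t_e(u)\ge-1$, and $g_e(t)=1+f(t_+)$ otherwise. Output a minimizer over $v\in\mathcal B$ of the convex function
$$
\sum_{e\in E_+}w_e\,g_e(t_e(v))+\Phi_0(v).
$$

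## 5. Theoretical Results

### 5.1 Approximation Guarantees

We begin with the gradient method.

**Theorem 2.** *Let $C\ge0$ and $\kappa>0$. From any starting point in $[\kappa,1]^W$, the $k$-th iterate of (1) satisfies*
$$
L(x^k)\le 16\,\ell\cdot\mathrm{OPT}_\kappa+\frac{4dW\ell^2}{k}.
$$

Our first main result shows that a logarithmic ratio can be beaten.

**Theorem 3.** *There is a randomized polynomial-time algorithm which, given any instance and $\kappa>0$, returns $\hat x$ with $\kappa\le|\hat x_i|\le1$ such that, with probability at least $1/2$,*
$$
L(\hat x)\lesssim\Big(\frac{\ell}{\log\ell}+\sqrt{\log W}\Big)\,\mathrm{OPT}_\kappa .
$$
*If $C\ge0$, the term $\sqrt{\log W}$ can be omitted.*

Keeping the best of several runs makes the failure probability exponentially small.

The term $\sqrt{\log W}$ is tied to Min UnCut. If all $C_{ij}=-1$, the signs of $x$ leave weight at most $L(x)$ uncut, and $\mathrm{OPT}_\kappa$ is at most four times the minimum uncut weight. Any improvement in the dependence on $W$ would therefore carry over to Min UnCut.

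Since $\kappa$ enters only through its logarithm, we can take it small enough to be harmless. The next two statements place no lower bound on the factors.

**Corollary 4.** *Given $\varepsilon\in(0,e^{-6}]$ and an instance with $\mathrm{OPT}_0\le\varepsilon T$, one can find in randomized polynomial time $\hat x\in[-1,1]^W$ with*
$$
L(\hat x)\lesssim\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}+\sqrt{\log W}\Big)\varepsilon T .
$$
*If $C\ge0$, the term $\sqrt{\log W}$ can be omitted.*

**Corollary 5.** *Let $C\in\mathbb R^{m\times n}$ be arbitrary, let all weights lie in $[1,\rho]$, and put $Q=\max\{16,mn\rho\}$. The problem*
$$
\min_{x\in\mathbb R^m,\ y\in\mathbb R^n}\ \sum_{i,j}N_{ij}(C_{ij}-x_iy_j)^2
$$
*has a randomized polynomial-time $O(\log Q/\log\log Q)$-approximation.*

### 5.2 Hardness of Approximation

Our second main result says that these guarantees are nearly the best possible. In parts (i) and (ii), the output is even allowed to leave the cube.

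**Theorem 6.** *Assume the Unique Games Conjecture (Khot, 2002). There is an absolute constant $c>0$ for which the following tasks are NP-hard, even on bipartite instances with $C\ge0$.*

*(i) For any sufficiently small fixed $\kappa>0$, finding $x\in\mathbb R^W$ with*
$$
L(x)\le c\,\frac{\ell}{\log^2\ell}\,\mathrm{OPT}_\kappa .
$$

*(ii) For any sufficiently small fixed $\varepsilon>0$, given that $\mathrm{OPT}_0\le\varepsilon T$, finding $x\in\mathbb R^W$ with*
$$
L(x)\le c\,\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\,\varepsilon T .
$$

*(iii) Approximating the problem of Corollary 5 within any fixed constant, even when $\rho=O(mn)$.*

The proof rests on a small explicit instance. It has a ring of entries, each asking the potential to rise slightly, so the potential must fall by about $\ell$ in total along the ring. Beside each entry runs a path of $O(\log\ell)$ zero entries, which limits a single fall to $O(\log^2\ell)$. Every true solution then pays $\Omega(\ell/\log^2\ell)$.

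The semidefinite relaxation does not see this limit and pays for only one fall. The main step is to construct a Markov chain that never climbs by more than one unit, yet whose transitions can be arranged, as vectors, around a cycle of logarithmic length.

**Stability under arbitrary noise.** Suppose $C=ss^\top+\Delta$ on $E$, with $s\in[\kappa,1]^W$. Clipping $C$ to $[0,1]$ does not increase any $|\Delta_{ij}|$. Theorem 3 and the triangle inequality then give
$$
\|\hat x\hat x^\top-ss^\top\|_N\lesssim\sqrt{\ell/\log\ell}\ \|\Delta\|_N
$$
for every graph and every $\Delta$. Conversely, a method that always amplifies noise by at most $K$ is a $(1+K)^2$-approximation algorithm. By Theorem 6, the best amplification factor available in polynomial time is $\sqrt{\log(1/\kappa)}$ up to doubly logarithmic factors, assuming the conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 6. Conclusions

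Weighted rank-one completion with bounded factors can be approximated for all sampling patterns and all data, at a cost logarithmic in the dynamic range. Under the Unique Games Conjecture this cost is nearly unavoidable, and for nonnegative data a gradient method nearly attains it.

Two questions remain open. One is the factor $\log\ell$ between Theorems 3 and 6. The other concerns instances that have both missing entries and unbounded factors. Their optimal solutions can have exponential dynamic range, and we do not know whether a polylogarithmic ratio is possible for them.

# Appendix

We use three elementary properties of $f$ throughout. Since $f$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$,
$$
f(t)\le f(t')+f(t'')\quad\text{whenever $t$ lies between $t'$ and $t''$.}\tag{2}
$$
Next,
$$
f(t)\ge\tfrac14\min\{t^2,1\}\ \text{ for all }t,\qquad f(t)\le\min\{t^2,1\}\ \text{ for }t\le0.\tag{3}
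$$
Consequently,
$$
p=g\le4f\ \text{ on }[-1,\infty),\qquad f(t)\le g(t)\le8\max\{1,-t\}\,f(t)\ \text{ for all }t.\tag{4}
$$

## A. Proof of Theorem 2

Let $z=\log x$ and
$$
H(z)=\sum_{C_{ij}>0}N_{ij}C_{ij}^2\,g(z_i+z_j-\log C_{ij})+\sum_{C_{ij}=0}N_{ij}e^{2(z_i+z_j)} .
$$
This function is convex and continuously differentiable. On $[\log\kappa,0]^W$ every argument of $g$ is at least $-2\ell$, so (4) gives
$$
L(e^z)\le H(z)\le16\ell\,L(e^z).
$$

On this box, each summand has second derivative at most $4N_{ij}$ as a function of $z_i+z_j$. Hence $\nabla H$ is $8d$-Lipschitz there. Update (1) is projected gradient descent on $H$ with step $1/(8d)$.

For a convex function with $\beta$-Lipschitz gradient on a convex set of diameter $D$, projected gradient descent with step $1/\beta$ has error at most $\beta D^2/(2k)$ after $k$ steps (Beck and Teboulle, 2009). Taking $\beta=8d$ and $D^2\le W\ell^2$ proves the theorem. ∎

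## B. Proof of Theorem 3

Let $u^*$ minimize $\Phi$ over $\mathcal B$, and write $\Phi^*=\Phi(u^*)$ and $t_e^*=t_e(u^*)\ge-2\ell$. We show that the output of Step 3 has expected cost $\lesssim(\ell/\log\ell)\Phi^*$. The theorem then follows from Markov's inequality, repetition, the reduction in Section 4.3, and Lemma 1 with the algorithm of Agarwal et al. (2005). When $C\ge0$ we take all signs positive.

**Proposition 7.** *The programs in Steps 1 and 2 return solutions with*
$$
\sum_{e\in E_+} w_e\,p(q_e)+\Phi_0(m)\le8\Phi^*,\qquad \sum_{e\in E_+} w_er_e\le8\ell\,\Phi^*,\qquad \sum_{e\in E_+} w_e\nu_e^2\le16\Phi^* .
$$

*Proof.* In Step 1, try $m=u^*$. Take $(q_e,r_e)=(t_e^*,0)$ if $t_e^*\ge-1$, and $(0,-t_e^*)$ otherwise. By (3) and (4), $p(q_e)+r_e/\ell\le8f(t_e^*)$ in both cases. The optimal value is thus at most $8\Phi^*$, which gives the first two bounds.

In Step 2, try the one-dimensional vectors $V_i=e^{\mathrm iu_i^*/J}$. They give $\nu_e^2\le\min\{(t_e^*)^2,4\}\le16f(t_e^*)$. ∎

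The next proposition is the source of the gain: a deficit $r$ costs only $O(r/J)$ after rounding.

**Proposition 8.** *The function $\Psi_\eta$ is bounded by $\pi$ in absolute value and is $(5/\eta)$-Lipschitz. Let $r\ge0$, let $\zeta$ be a standard complex Gaussian, and let $\eta$ be drawn independently as in Step 2. Then*
$$
X=-r+J\big(\Psi_\eta(e^{\mathrm ir/J}\zeta)-\Psi_\eta(\zeta)\big)
$$
*satisfies $X\le0$ and $\mathbb E\min\{1,X^2\}\lesssim r/J$.*

*Proof.* Write $\Psi_\eta=\chi\cdot\arg$, where $\chi$ is the cutoff factor. The cutoff is $(1/\eta)$-Lipschitz, is at most $|\zeta|/\eta$, and vanishes on $(-\infty,0]$. So $\Psi_\eta$ is continuous, and off that ray its gradient has norm at most $\chi/|\zeta|+\pi/\eta\le5/\eta$ almost everywhere.

On a circle $\zeta=Re^{\mathrm i\theta}$, the factor $\chi\in[0,1]$ is nonincreasing in $|\theta|$. Hence $\partial_\theta\Psi_\eta=\chi+\theta\,\partial_\theta\chi\le1$, which gives $X\le0$.

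Now fix $\eta$ and condition on $R=|\zeta|$. The angle of $\zeta$ is uniform. We have $X=0$ unless the arc of angle $r/J$ starting at $\zeta$ meets the set $\{\chi<1\}$. On the circle of radius $R$, that set is an arc of angle $\lesssim\eta/R$. Therefore
$$
\mathbb P(X\ne0\mid R,\eta)\lesssim\frac\eta R+\frac rJ .
$$
The Lipschitz bound also gives $|X|\le r(1+5R/\eta)$.

The moments $\mathbb ER^{-1}$, $\mathbb ER$ and $\mathbb ER^2$ are finite. The first estimate thus yields $\mathbb P(X\neq0\mid\eta)\lesssim\eta+r/J$. When $r/J\le\eta$, the two estimates together yield $\mathbb E[X^2\mid\eta]\lesssim r^2/\eta$. In all cases,
$$
\mathbb E[\min\{1,X^2\}\mid\eta]\lesssim\frac rJ+\min\Big\{\eta,\frac{r^2}\eta\Big\}.
$$
Finally, $\sum_{j\ge1}\min\{2^{-j},r^22^j\}\le4r$. Averaging over the $J$ values of $\eta$ completes the proof. ∎

**The cost after Step 2.** Fix $e=(i,j)\in E_+$ and drop the subscript $e$ from $q,r,\nu$. Write $t_e(u)=X+Y$, where
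$$
X=-r+J\big(\Psi_\eta(e^{\mathrm ir/J}\zeta_j)-\Psi_\eta(\zeta_j)\big),\qquad
Y=q+J\big(\Psi_\eta(\zeta_i)-\Psi_\eta(e^{\mathrm ir/J}\zeta_j)\big).
$$
Since $V_j$ is a unit vector, $\zeta_j$ is a standard complex Gaussian, and Proposition 8 applies to $X$. To bound $Y$, note that
$$
\zeta_i-e^{\mathrm i(r-q)/J}\zeta_j=e^{-\mathrm im_i/J}\,\xi^\top\big(V_i-e^{\mathrm ia_e/J}V_j\big)
$$
has second moment $\nu^2$. Hence $\mathbb E|\zeta_i-e^{\mathrm ir/J}\zeta_j|^2\le2\nu^2+2q^2$. Using $\eta\ge2^{-J}$ and $q^2\le p(q)$, we obtain
$$
\mathbb EY^2\lesssim J^24^J\big(\nu^2+p(q)\big).\tag{5}
$$

We also have $Y\le q+2\pi J$. There are three cases.

- If $X+Y\le0$, then (3) gives $f(X+Y)\le2\min\{1,X^2\}+2Y^2$.
- If $X+Y>0$ and $q\le1$, then $X\le0$ gives $f(X+Y)\le f(Y)\le Y^2e^{2Y}\lesssim e^{4\pi J}Y^2$.
- If $X+Y>0$ and $q>1$, then $f(X+Y)\le e^{2Y}\le e^{4\pi J}e^{2q}\lesssim e^{4\pi J}p(q)$.

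Combining these cases with (5) and Proposition 8,
$$
\mathbb Ef(t_e(u))\lesssim \frac rJ+e^{16J}\big(\nu^2+p(q)\big).
$$
Moreover, $\|u-m\|_\infty\le\pi J$ implies $\Phi_0(u)\le e^{4\pi J}\Phi_0(m)$. Summing over the edges and using Proposition 7,
$$
\mathbb E\,\Phi(u)\lesssim\Big(\frac\ell J+e^{16J}\Big)\Phi^* .\tag{6}
$$

**The cost after Step 3.** Each $g_e$ is at least $f$. It therefore suffices to exhibit one point of $\mathcal B$ at which the objective of Step 3 is small.

Let $\tau$ be projection onto $[-\pi J,\pi J]$, and set $v_i=u_i+\tau(u_i^*-u_i)$. Each coordinate of $u$ is within $\pi J$ of its allowed interval, and $u^*\in\mathcal B$, so $v\in\mathcal B$. Because $\tau$ is nondecreasing and $1$-Lipschitz, $v_i-v_j$ lies between $u_i-u_j$ and $u_i^*-u_j^*$. In particular, $\Phi_0(v)\le\Phi_0(u)+\Phi_0(u^*)$. For $e\in E_+$ there are again three cases.

- If $t_e(u)\ge-1$ and $t_e(v)\ge-1$, then (2) and (4) give $g_e(t_e(v))\le4f(t_e(u))+4f(t_e^*)$.
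- If $t_e(u)\ge-1>t_e(v)$, then $t_e^*<-1$ and $t_e(v)\ge-1-2\pi J$. Thus $g_e(t_e(v))\lesssim Jf(t_e^*)$.
- If $t_e(u)<-1$, then $g_e(t_e(v))\le4f(t_e(u))+f(t_e^*)$.

The output therefore costs $\lesssim\Phi(u)+J\Phi^*$. Our choice of $J$ gives $e^{16J}\lesssim\sqrt\ell$. By (6), the expected cost is $\lesssim(\ell/\log\ell)\Phi^*$. ∎

## C. Proofs of Corollaries 4 and 5

Raise every magnitude below $\kappa$ to $\kappa$, keeping the signs. This changes each product $x_ix_j$ by at most $\kappa$, so
$$
\sqrt{\mathrm{OPT}_\kappa}\le\sqrt{\mathrm{OPT}_0}+\kappa\sqrt T .\tag{7}
$$
Corollary 4 follows from Theorem 3 with $\kappa=\sqrt\varepsilon$.

For Corollary 5, normalize $\|C\|_F=1$. Let $X_0=\sigma uv^\top$ be the best unweighted rank-one approximation, with unit vectors $u,v$, and put $\tau=\|C-X_0\|_F$. Let $X^*$ be a weighted optimum and $\mathrm{OPT}$ its cost. Then
$$
\tau^2\le\mathrm{OPT}\le\rho\tau^2,\qquad \|X^*-C\|_F\le\sqrt\rho\,\tau .
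$$

*Case 1: $\tau\ge Q^{-3}$.* The entries of $X^*$ are at most $2\sqrt\rho$ in absolute value. After dividing the data by $2\sqrt\rho$, an optimum has a factorization with all entries of both factors in $[-1,1]$. The rescaled bipartite instance has $\mathrm{OPT}_0\ge Q^{-8}$ and $T\le Q$. By (7), $\kappa=Q^{-5}$ gives $\mathrm{OPT}_\kappa\le4\,\mathrm{OPT}_0$. Theorem 3 now gives the claimed ratio.

*Case 2: $\tau<Q^{-3}$.* Use orthonormal bases starting with $u$ and $v$, and write matrices in block form as
$$
X=\begin{pmatrix}s&b^\top\\ a&D\end{pmatrix}.
$$
Put $\eta=3\sqrt\rho\,\tau\le1/4$. If $\|X-X_0\|_F\le\eta$, then $s\ge1/2$ and $\|ab^\top/s\|_F\le\eta^2$. Such a matrix has rank one exactly when $D=ab^\top/s$. Switching between this value of $D$ and $D=0$ moves the matrix by at most $\sqrt\rho\,\eta^2\le\tau\le\sqrt{\mathrm{OPT}}$ in the weighted norm.

Applying this to $X^*$ shows that the linear space $\{D=0\}$ contains a matrix within weighted distance $2\sqrt{\mathrm{OPT}}$ of $C$. Weighted linear least squares finds such a matrix. Its Frobenius distance from $X_0$ is at most $2\sqrt\rho\,\tau+\tau\le\eta$. Setting $D=ab^\top/s$ then gives a rank-one matrix of cost at most $9\,\mathrm{OPT}$. ∎

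## D. Proof of Theorem 6

### D.1 The semidefinite relaxation

Fix a finite set $\Gamma$ and finitely many real cost functions on $\Gamma^2$. An instance is a directed graph in which each arc has a nonnegative weight and one of these cost functions. The goal is to assign values in $\Gamma$ to the vertices at minimum total cost.

A *vector system* consists of real vectors $b_{v,a}$, indexed by vertices $v$ and values $a\in\Gamma$. For each $v$ they must be mutually orthogonal, and their sum must be a unit vector that does not depend on $v$. The *block* of a pair $(v,v')$ is the matrix $(\langle b_{v,a},b_{v',a'}\rangle)_{a,a'}$, whose entries sum to one.

The system is *feasible* if the block of every arc is entrywise nonnegative, and hence a probability distribution on $\Gamma^2$. Its *value* is the weighted sum of the expected arc costs under these distributions.

**Theorem 9** (Raghavendra, 2008). *Suppose some instance of total weight $\omega$ has a feasible vector system of value at most $a$, while every assignment costs at least $b$. Assume the Unique Games Conjecture. Then for every $\eta\in(0,(b-a)/2)$ it is NP-hard to distinguish, among instances with the same cost functions and total weight $\omega$, those with optimum at most $a+\eta$ from those with optimum at least $b-\eta$.*

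We build vector systems using three observations.

1. Jointly distributed random variables give a vector system, through the indicators of their values.
2. A convex combination of Gram matrices of vector systems is the Gram matrix of a vector system.
3. Two systems whose Gram matrices agree on their nonempty set of common vertices can be glued. Identify the spans of the common vectors isometrically, and make the two orthogonal complements orthogonal to each other.

### D.2 A path that the relaxation does not see

Let $h$ be a large integer, and set
$$
k=2^h,\qquad n=10h,\qquad \delta=n^{-2}.
$$
Matrices in this subsection are indexed by $\{0,\dots,k\}$. We identify a permutation with the matrix whose $(x,y)$ entry is $1$ when it sends $x$ to $y$. Let $\Pi$ be the cyclic shift, which sends $x$ to $x+1$ for $x<k$ and sends $k$ to $0$.

**Lemma 10.** *There is a vector system on vertices $Z_0,\dots,Z_n$, with values in $\{0,\dots,k\}$, such that:*

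*(a) the block of $(Z_n,Z_0)$ is $\big((1-\delta)\mathrm{Id}+\delta\Pi\big)/(k+1)$;*

*(b) the block of each $(Z_r,Z_{r+1})$ is nonnegative and vanishes at $(x,y)$ whenever $y>x+1$.*

No random variables have these properties. By (a), the event $Z_0=0$, $Z_n=k$ would have positive probability, while (b) forces $Z_n\le Z_0+n$.

*Proof.* Consider the dyadic intervals $I=[a,b]=[i2^j,(i+1)2^j]\subseteq[0,k]$, for $0\le j\le h$. Let $\Pi_I$ send $x$ to $x+1$ for $a\le x<b$, send $b$ to $a$, and fix all other points. Thus $\Pi_{[0,k]}=\Pi$. Define
$$
G=\sum_I(\Pi_I-\mathrm{Id}),\qquad \beta=\frac{2\delta}n,\qquad P=\mathrm{Id}+\beta G .
$$
Each point lies in at most $2(h+1)$ intervals. So $P$ is nonnegative and doubly stochastic, and $P(x,y)=0$ for $y>x+1$. We will make each block in (b) equal to $P/(k+1)$.

*Step 1: a sector inequality.* For $\varphi\in\mathbb C^{k+1}$, let $\mathcal E=-\operatorname{Re}\varphi^*G\varphi$ and $\Delta_I=\varphi(b)-\varphi(a)$. We have
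$$
\operatorname{Re}\varphi^*(\mathrm{Id}-\Pi_I)\varphi=\tfrac12\sum_{x\in I}|\varphi(\Pi_Ix)-\varphi(x)|^2 .
$$
Summing over $I$ gives
$$
\tfrac12\sum_I|\Delta_I|^2\le\mathcal E\le4(h+1)\|\varphi\|^2 .\tag{8}
$$

Put $\alpha_I=\operatorname{Im}\varphi^*\Pi_I\varphi$. This is twice the signed area of the closed polygon $\varphi(a),\dots,\varphi(b)$, and it is zero when $I$ has length one. If $I$ has left and right halves $I'$ and $I''$, the unit steps cancel and leave one triangle:
$$
\alpha_I-\alpha_{I'}-\alpha_{I''}=\operatorname{Im}\big(\overline{\Delta_{I'}}\,\Delta_{I''}\big).
$$
The right side is at most $\frac12(|\Delta_{I'}|^2+|\Delta_{I''}|^2)$ in absolute value. Each interval is a half of at most one other interval. Unrolling the recursion and using (8), the sum of $|\alpha_I|$ over the intervals of any one length is therefore at most $\mathcal E$. Hence
$$
|\operatorname{Im}\varphi^*G\varphi|\le h\,\mathcal E,\qquad |\operatorname{Im}\varphi^*\Pi\varphi|\le\mathcal E .\tag{9}
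$$

Define a real symmetric matrix $S$ and a real antisymmetric matrix $A$ by
$$
-S+A=\frac\beta{1-\delta}\Big(G-\tfrac12(\Pi^\top-\mathrm{Id})\Big).\tag{10}
$$
Both annihilate the constant vector. Since $\Pi-\mathrm{Id}$ is one of the terms of $G$, we have $0\le\operatorname{Re}\varphi^*(\mathrm{Id}-\Pi)\varphi\le\mathcal E$. It follows that
$$
\frac{\beta\,\mathcal E}{2(1-\delta)}\le\varphi^*S\varphi\le\frac{\beta\,\mathcal E}{1-\delta}.
$$

Let $\theta=2\pi/n$. Then $\cot(\theta/2)\ge2h+1$ and $1-\cos\theta\ge8/n^2$. With (8) and (9), this gives
$$
|\varphi^*A\varphi|\le\cot(\theta/2)\,\varphi^*S\varphi,\qquad
0\preceq S\preceq\frac{16(h+1)}{n^3}\,\mathrm{Id}\preceq(1-\cos\theta)\,\mathrm{Id}.\tag{11}
$$

*Step 2: a closed loop of vectors.* By (11), the Hermitian matrices
$$
F_0=\mathrm{Id}-\frac S{1-\cos\theta},\qquad F_\pm=\frac12\Big(\frac S{1-\cos\theta}\mp\frac{\mathrm iA}{\sin\theta}\Big)
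$$
are positive semidefinite. For $r\in\mathbb Z$ let
$$
K_r=F_0+e^{\mathrm ir\theta}F_++e^{-\mathrm ir\theta}F_-
=\mathrm{Id}-\frac{1-\cos r\theta}{1-\cos\theta}\,S+\frac{\sin r\theta}{\sin\theta}\,A .
$$
Consider the block matrix $(K_{r'-r}/(k+1))_{0\le r,r'\le n}$. The second expression for $K_r$ shows that it is real and symmetric. The first shows that it is a sum of three Kronecker products of positive semidefinite matrices. It is therefore a Gram matrix.

Since $K_0=\mathrm{Id}$, the vectors at each vertex are orthogonal. Every block has entries summing to one, so the sums of the vectors at the different vertices all equal one unit vector. We have thus obtained a vector system. Its block at $(Z_n,Z_0)$ is $\mathrm{Id}/(k+1)$, and its block at each $(Z_r,Z_{r+1})$ is $(\mathrm{Id}-S+A)/(k+1)$.

*Step 3: mixing.* Take a second system from random variables. Let $Z_n$ be uniform and let $Z_0$ be its image under $\Pi$. Choose $j$ uniformly from $\{1,\dots,n\}$, independently, and set $Z_r=Z_0$ for $r<j$ and $Z_r=Z_n$ for $r\ge j$. This system has block $\Pi/(k+1)$ at $(Z_n,Z_0)$, and block $(\mathrm{Id}+(\Pi^\top-\mathrm{Id})/n)/(k+1)$ at each $(Z_r,Z_{r+1})$.

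Mix the first and second systems with weights $1-\delta$ and $\delta$. Property (a) is immediate. By (10) and $\beta/2=\delta/n$, each consecutive block, multiplied by $k+1$, equals
$$
\mathrm{Id}+\beta G-\frac\beta2(\Pi^\top-\mathrm{Id})+\frac\delta n(\Pi^\top-\mathrm{Id})=P .
$$
This proves (b). ∎

### D.3 The gap instance

We use two kinds of arcs. If an arc has value $u$ at its tail and $u'$ at its head, its cost is
$$
\begin{aligned}
\text{soft arc:}&\quad f(u'-u-\delta)+\lambda(u)+\lambda(u'),\\
\text{wall:}&\quad e^{2(u'-u)}+\lambda(u)+\lambda(u').
\end{aligned}
$$
Here $\lambda(u)=e^{-3k}(e^{2u}+e^{-2u})$. This penalty serves only to confine the values in Section D.4.

Let $M=(k+1)/\delta$. The instance has vertices $X_i$ for $i\in\mathbb Z_M$, with a soft arc $X_i\to X_{i+1}$ of weight $1$ for each $i$. For each $i$ it also has a path of $n+2$ walls,
$$
X_{i+1}\to Z_{i,0}\to Z_{i,1}\to\dots\to Z_{i,n}\to X_i,
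$$
each of weight $1/(M(n+2))$. The total weight is $\omega=M+1$.

Let $\Gamma$ be a finite grid in $[-2k,2k]$ containing all multiples of $\delta$ in that interval. Take it fine enough that rounding to $\Gamma$ changes either cost function by at most $1/\omega$.

**Lemma 11.** *For large $h$, this instance has a feasible vector system of value at most $10$, while every real assignment costs at least*
$$
\gamma:=\frac{\delta k}{16}=\frac{k}{1600h^2}.
$$

*Proof.* For the vector system, draw $j$ uniformly from $\mathbb Z_M$ and set
$$
X_i=\delta\cdot\big((i+j)\bmod M\big),\qquad Z_{i,0}=\lfloor X_{i+1}\rfloor,\qquad Z_{i,n}=\lfloor X_i\rfloor .
$$
The law of $(Z_{i,n},Z_{i,0})$ is the block in Lemma 10(a). We can therefore glue in a copy of that system for each $i$, and the result is feasible.

For each $j$, exactly one soft arc has a nonzero $f$-term, and that term is at most $1$. Along every wall the value rises by at most $1$, so the exponential terms contribute at most $e^2$ in total. All values lie in $[0,k+1)$, so the penalties contribute at most $4\omega e^{2-k}\le1$. The value is at most $2+e^2<10$.

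Now take a real assignment $u$. We may assume that its cost is at most $k$. Put $t_i=u(X_{i+1})-u(X_i)-\delta$ and $r_i=(-t_i)_+$. Since $\sum_it_i=-(k+1)$, we have $\sum_ir_i\ge k+1$.

The increments along the $i$-th path sum to $-t_i-\delta$. By Jensen's inequality, this path costs at least $M^{-1}\exp\big(2(-t_i-\delta)/(n+2)\big)$. Consequently, for large $h$,
$$
r_i\le\delta+\tfrac12(n+2)\log(kM)\le n^2=1/\delta .
$$
The indices with $r_i<\delta/2$ contribute at most $M\delta/2=(k+1)/2$ to $\sum_ir_i$. Every other index has $\delta/2\le r_i\le1/\delta$, and then (3) gives $f(t_i)\ge\delta r_i/8$. The total cost is therefore at least $\delta(k+1)/16$. ∎

By Theorem 9 and the choice of $\Gamma$, it is NP-hard under the conjecture to distinguish the following two cases, for instances of total weight $\omega$ built from soft arcs and walls.

- **Yes:** some assignment in $[-2k,2k]$ costs at most $11$.
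- **No:** every assignment in $[-2k,2k]$ costs at least $\gamma-2$.

### D.4 Reduction to rank-one completion

Given such an instance, add one vertex $o$. Give each vertex $v$, including $o$, a row variable $x_v$ and a column variable $y_v$. Fix $B\ge e^{10k}$. For each arc $v\to v'$, form the sum of the following terms and multiply it by the weight of the arc:

- $e^{-2\delta}(x_{v'}y_v-e^\delta)^2$ for a soft arc, or $(x_{v'}y_v)^2$ for a wall;
- $e^{-3k}\big((x_ay_o)^2+(x_oy_a)^2\big)$ for $a=v$ and $a=v'$;
- $B(x_ay_a-1)^2$ for $a=v$, $a=v'$ and $a=o$.

Let $\mathcal L(x,y)$ be the total over all arcs.

*Yes case.* Take $x_v=e^{u_v}$, $y_v=e^{-u_v}$ and $x_o=y_o=1$. Then $\mathcal L\le11$, and all variables lie in $[e^{-2k},e^{2k}]$.

*No case.* We claim that $\mathcal L(x,y)\ge(\gamma-2)/16$ for all real $x,y$. All targets are nonnegative, so we may replace $x,y$ by their absolute values. Let $u_v=\log(x_v/x_o)$ when $x_v,x_o>0$, and $u_v=0$ otherwise. Let $\bar u$ be $u$ clipped to $[-2k,2k]$. It suffices to show that the cost of each arc under $\bar u$ is at most $16$ times the sum of its terms.

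Suppose first that $|x_ay_a-1|>1/2$ for some $a\in\{v,v',o\}$. Then the terms sum to at least $B/4$, which exceeds every arc cost on $[-2k,2k]^2$.

Otherwise, each product in the first two groups of terms has the form $\vartheta z$. Here $z$ is the corresponding one of $e^{u_{v'}-u_v}$, $e^{\pm u_v}$, $e^{\pm u_{v'}}$, and $\vartheta=x_ay_a\in[1/2,3/2]$ for some $a\in\{v,v',o\}$. For any target $c$,
$$
(z-c)^2\le8(\vartheta z-c)^2+8c^2(\vartheta-1)^2 .
$$
So the cost of the arc under $u$ is at most $8$ times the sum of its terms.

It remains to account for clipping. If an endpoint is clipped, its penalty $\lambda$ was at least $1$. Clipping does not increase the penalties, and it moves $u_{v'}-u_v$ toward $0$. By (2) for soft arcs, and by monotonicity for walls, it adds at most $1$ to the cost. Thus clipping at most doubles the cost of the arc, which proves the claim.

*Standard form.* Multiply the variables by $e^{-2k}$, the targets by $e^{-4k}$ and the weights by $e^{8k}$. This preserves $\mathcal L$. The targets now lie in $[0,1]$, and the Yes solution has all variables in $[e^{-4k},1]$.

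Merge the terms that involve the same product, adding their weights and taking the weighted mean of their targets. We obtain a bipartite instance with $C\ge0$ and $L=\mathcal L-c_0$, where $c_0\ge0$ does not depend on $x,y$. In the Yes case, $c_0\le11$. For $B=e^{10k}$, the total weight is $T\le e^{19k}$.

The weights and data may be replaced by close rational approximations. Indeed, changing the data by at most $\eta$ changes $\sqrt L$ by at most $\eta\sqrt T$ at every point, and a small relative change in the weights causes an equally small relative change in $L$.

Suppose an algorithm finds a real point with $L\le\gamma/20$ whenever we are in the Yes case. For large $h$, that point has $\mathcal L<(\gamma-2)/16$, which is impossible in the No case. The algorithm would thus distinguish the two cases. Each part of the theorem now follows.

(i) Take the largest $k=2^h$ with $4k\le\ell$. In the Yes case $\mathrm{OPT}_\kappa\le11$, while $\gamma\gtrsim\ell/\log^2\ell$.

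(ii) Take the largest $k=2^h$ with $e^{19k}\le1/\varepsilon$, and increase $B$ until $T=11/\varepsilon$. In the Yes case $\mathrm{OPT}_0\le\varepsilon T=11$, while $\gamma\gtrsim\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$.

(iii) Let $R$ be the number of entries of the matrix. Before merging, add to every entry a term with target $0$ and weight $1/R$. This raises the Yes cost by at most $1$ and cannot lower the No cost. All weights now lie between $1/R$ and a constant depending only on $h$, so $\rho=O(R)$. Since $\gamma\to\infty$ as $h\to\infty$, every constant ratio is NP-hard to achieve. ∎
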